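# Dimension-Free Optimal Rates for Saddle Point Seeking by Partial Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a saddle point of a continuous convex-concave function on compact convex sets can be approximated when each player optimizes exactly, but only in that player's own variable. Let the mixed differences of the function be bounded by a modulus $\omega$, and let the sets have radii $R_X$ and $R_Y$. Then the best dimension-free bound on the duality gap after $k$ rounds is $\omega(R_X/\sqrt k,R_Y/\sqrt k)$, up to absolute constants. A single partial regularization method attains it for all $\omega$ and $k$, without knowing $\omega$. If $\omega$ is linear in its first argument, as for Lipschitz functions, a variant attains it at every decision that the players announce after initialization. The lower bound holds on Euclidean balls of polynomial dimension. It covers randomized methods, even those that solve saddle-point subproblems with one player confined to a low-dimensional subspace.

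**Key words:** Saddle point, regularization, decomposition, oracle complexity, last-iterate convergence.

## 1. Introduction

Consider a continuous convex-concave function $L$ on $X\times Y$. The sets $X\subset R^n$ and $Y\subset R^m$ are compact and convex, and lie within Euclidean distances $R_X>0$ and $R_Y>0$ of given points $x^0\in X$ and $y^0\in Y$. The saddle points of $L$ are the zeros of the *duality gap*

$$\Gamma(x,y)=\max_{\eta\in Y}L(x,\eta)-\min_{\xi\in X}L(\xi,y). \tag{1.1}$$

Ruszczyński [14] showed that a saddle point of a finite, possibly nonsmooth convex-concave function can be found without saddle-point subproblems. His method regularizes $L$ in one variable and optimizes it while the other is fixed. He proved convergence, but gave no rate. This leaves two questions. How fast can any method of this kind be? Can the decisions that the players actually announce converge that fast?

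Terms depending on one variable cause no difficulty for such methods. What matters is the interaction of the variables, which we measure by the condition

$$|L(x,y)-L(x',y)-L(x,y')+L(x',y')|\le\omega(\|x-x'\|,\|y-y'\|) \tag{1.2}$$

for all $x,x'\in X$ and $y,y'\in Y$. Here $\omega$ is a *modulus*, that is, a nonnegative function satisfying

$$\omega(s,t)\le\omega(s',t')\max(1,s/s')\max(1,t/t'),\qquad s,t\ge0,\quad s',t'>0. \tag{1.3}$$

We put

$$\Omega_k=\omega\left(\frac{R_X}{\sqrt k},\frac{R_Y}{\sqrt k}\right). \tag{1.4}$$

By (1.3), $k\Omega_k$ is nondecreasing. In the following examples $a,b,\nu\in(0,1]$. Adding a continuous convex function of $x$ or a continuous concave function of $y$ does not change $\omega$.

| Assumption | $\omega(s,t)$ | $\Omega_k$ |
|---|---|---|
| $L$ is $G$-Lipschitz in $x$ | $2Gs$ | $2GR_X\,k^{-1/2}$ |
| $\nabla_xL$ is $\nu$-Hölder in $y$ with constant $M$ | $Mst^\nu$ | $MR_XR_Y^\nu\,k^{-(1+\nu)/2}$ |
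| Mixed Hölder condition | $Ms^at^b$ | $MR_X^aR_Y^b\,k^{-(a+b)/2}$ |

Assuming that subproblems are solved exactly, we prove the following.

* One method, which is not given $\omega$ and has no tuning parameter, has gap at most $20\Omega_k$ at every iteration $k$. If $\omega(s,t)=s\varphi(t)$, a variant lets each player respond only to announced decisions of the opponent. All decisions announced at iteration $k$ then have gap at most $50\Omega_k$ (Theorem 1).
* If $L$ is Lipschitz in $x$, entropic regularization in $y$ gives announced decisions with gap of order $\sqrt m\,(1+\ln k)/k$ (Theorem 2).
* For every modulus, no decomposition method, as defined in section 2, can guarantee a gap below $\Omega_N/48$ after $N$ rounds on balls of sufficiently large dimension (Theorem 3).

The exponents in the first two rows of the table are known for averaged outputs of first-order methods when the whole subgradient mapping is bounded or Hölder continuous [8, 9]. Lower bounds for bilinear coupling appear in [12, 19]. The closest work is that of Luo, Rodomanov and Stich [6]. They determine the number of communication rounds for smooth coupling, which corresponds to $\omega=Mst$, with a lower bound for gradient-span methods. Our lower bound allows a method to read entire functions $L(\cdot,y)$ and $L(x,\cdot)$. This requires a different construction, since one such reading solves a separable problem built from the classical nonsmooth examples of [9].

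Optimal rates for all test points are known in nonsmooth minimization [11] and in smooth monotone games [2]. The reduction from averages to announced decisions in [1] uses linear utilities. For nonsmooth saddle functions, anchoring gives convergence [15], with no rate stated there. The alternating regret bounds of [16, 20], combined with the reduction in [4], give gaps of order $(n+m)\ln k/k$. They need only bounded payoffs, but concern time averages.

Section 2 introduces the regularized functions and the class of methods. Our method is stated in section 3 and analyzed in section 4. Section 5 proves the lower bound, and section 6 treats separable convex programs.

## 2. The game

Player **P** chooses $x$ and player **D** chooses $y$. For $\rho\ge0$ we use the regularized primal and dual functions of [14], with their centers fixed at the starting point:

$$P_\rho(x)=\max_{\eta\in Y}\left[L(x,\eta)-\frac{\rho\|\eta-y^0\|^2}{2R_Y^2}\right], \tag{2.1}$$

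$$D_\rho(y)=\min_{\xi\in X}\left[L(\xi,y)+\frac{\rho\|\xi-x^0\|^2}{2R_X^2}\right]. \tag{2.2}$$

A minimizer in (2.2) is denoted by $\xi_\rho(y)$; for $\rho=0$ any minimizer may be chosen. We write $L^*$ for the saddle value, so that $D_0(y)\le L^*\le P_0(x)$.

In the proofs of sections 2 and 4 we translate and rescale the variables so that $x^0=0$, $y^0=0$ and $R_X=R_Y=1$. This replaces $\omega(s,t)$ by $\omega(R_Xs,R_Yt)$ and leaves $\Omega_k$ unchanged.

**Lemma 1.** *For all $x\in X$, $y\in Y$ and $\rho\ge0$,*

$$\Gamma(x,y)\le P_\rho(x)-D_\rho(y)+\rho. \tag{2.3}$$

*If (1.2) holds, then also*

$$P_0(\xi_\rho(y))\le L^*+\rho/2+\omega(2R_X,2R_Y). \tag{2.4}$$

**Proof.** Each penalty lies in $[0,\rho/2]$, which gives (2.3). Let $(x^*,y^*)$ be a saddle point and $\xi=\xi_\rho(y)$. Then $L(\xi,y)-L(x^*,y)\le\rho/2$. By (1.2), for every $\eta\in Y$,

$$L(\xi,\eta)\le L(x^*,\eta)+\rho/2+\omega(2,2).$$

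Since $L(x^*,\eta)\le L^*$, (2.4) follows. □

The functions $L(\cdot,y)$ and $L(x,\cdot)$ will be called *sections*. A *decomposition method* knows $X$ and $Y$, may know $\omega$, and learns about $L$ in rounds. We distinguish two kinds.

* A *simple* method chooses one pair $(x,y)\in X\times Y$ in each round and receives the sections $L(\cdot,y)$ and $L(x,\cdot)$.
* A method of *width $q$* chooses linear subspaces $U\subset R^n$ and $V\subset R^m$ of dimension at most $q$. It receives $L(x,\cdot)$ for all $x\in X\cap U$ and $L(\cdot,y)$ for all $y\in Y\cap V$.

The choices and the final output in $X\times Y$ may depend on all earlier answers and, for a randomized method, measurably on a random seed. Computation and memory are unrestricted.

The method of [14] uses two simple rounds per iteration. A method of width $q$ can read $q$ sections in parallel. It can also solve exactly a saddle-point subproblem in which one player is restricted to the convex hull of $q$ points, as in column generation.

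## 3. The method

Each player averages its own regularized responses. Player **D** moves first, and predicts that **P** will repeat the previous response. The prediction has two versions, one of which is used throughout a run.

**Initialization.** Set $\beta_0=\beta_1=\rho_0=0$, $\xi^0=\xi_0(y^0)$ and $k=1$.

**Prediction.** Put $\tau_k=1/k$, $\rho_k=\beta_k/k$ and $\tilde x^k=(1-\tau_k)x^{k-1}+\tau_k\xi^{k-1}$. Define

$$\Lambda_k(\eta)=\begin{cases}(1-\tau_k)L(x^{k-1},\eta)+\tau_kL(\xi^{k-1},\eta)&\text{(mixed version)},\\ L(\tilde x^k,\eta)&\text{(pure version)}.\end{cases} \tag{3.1}$$

**Dual step.** Find a maximizer $\eta^k$ of $\Lambda_k(\eta)-\rho_k\|\eta-y^0\|^2/(2R_Y^2)$ over $Y$, and set

$$y^k=(1-\tau_k)y^{k-1}+\tau_k\eta^k.$$

**Primal step.** Find $\xi^k=\xi_{\rho_k}(y^k)$, and set

$$x^k=(1-\tau_k)x^{k-1}+\tau_k\xi^k.$$

**Parameter update.** Calculate

$$E_k=k\left(P_{\rho_k}(x^k)-D_{\rho_k}(y^k)\right),\qquad \beta_{k+1}=\max(\beta_k,E_k), \tag{3.2}$$

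and begin iteration $k+1$.

In the pure version the *announced decisions* of iteration $k$ are $\tilde x^k$, $y^k$ and $x^k$. Sections are needed only at these points. The responses $\xi^k$ and $\eta^k$ stay private, and the players share only the two optimal values in (3.2).

For bilinear coupling, the three steps have the form of Nesterov's excessive gap iteration [10]. They can also be viewed as play between an optimistic and a prescient learner [13, 17]. We use convexity in place of linearity as in the analysis of continuous-time best responses by Hofbauer and Sorin [5]. Setting the regularization equal to the error observed so far is an idea from adaptive online learning [3].

## 4. Convergence

Put $E_0=0$. In the normalized variables of section 2, let $s_k=\|\xi^k-\xi^{k-1}\|\le2$.

**Lemma 2.** *Assume (1.2). For the pure version, assume also that $\omega(s,t)=s\varphi(t)$. Then for every $k\ge1$ there is $t_k\in[0,2]$ such that*

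$$E_k\le E_{k-1}+\omega(s_k,t_k)-\frac{\beta_{k-1}}2\left(s_k^2+t_k^2\right). \tag{4.1}$$

**Proof.** We have $\beta_k\ge\beta_{k-1}=(k-1)\rho_{k-1}$. Concavity in $y$ and strong convexity of the subproblem solved by $\xi^{k-1}$ give

$$\begin{aligned}kD_{\rho_k}(y^k)&=kL(\xi^k,y^k)+\tfrac{\beta_k}2\|\xi^k\|^2\\&\ge(k-1)\left[L(\xi^k,y^{k-1})+\tfrac{\rho_{k-1}}2\|\xi^k\|^2\right]+L(\xi^k,\eta^k)\\&\ge(k-1)D_{\rho_{k-1}}(y^{k-1})+\tfrac{\beta_{k-1}}2s_k^2+L(\xi^k,\eta^k).\end{aligned} \tag{4.2}$$

Let $\Lambda_k'$ be the function (3.1) with $\xi^{k-1}$ replaced by $\xi^k$, and thus $\tilde x^k$ by $x^k$. In both versions, convexity in $x$ yields

$$kL(x^k,\eta)\le k\Lambda_k'(\eta)\le(k-1)L(x^{k-1},\eta)+L(\xi^k,\eta). \tag{4.3}$$

Let $\bar\eta$ attain the maximum defining $P_{\rho_k}(x^k)$, and put $t_k=\|\bar\eta-\eta^k\|$. Then

$$k(\Lambda_k'-\Lambda_k)(\bar\eta)\le k(\Lambda_k'-\Lambda_k)(\eta^k)+\omega(s_k,t_k).$$

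In the mixed version this is (1.2) at $\xi^k$ and $\xi^{k-1}$. In the pure version it is (1.2) at $x^k$ and $\tilde x^k$, because $k\,\omega(s_k/k,t_k)=\omega(s_k,t_k)$. Optimality of $\eta^k$ gives

$$k\Lambda_k(\bar\eta)-\tfrac{\beta_k}2\|\bar\eta\|^2\le k\Lambda_k(\eta^k)-\tfrac{\beta_k}2\|\eta^k\|^2-\tfrac{\beta_k}2t_k^2.$$

Add these two inequalities. Then use the left part of (4.3) at $\bar\eta$, its right part at $\eta^k$, and $\beta_k\ge\beta_{k-1}$. The result is

$$kP_{\rho_k}(x^k)\le(k-1)P_{\rho_{k-1}}(x^{k-1})+L(\xi^k,\eta^k)+\omega(s_k,t_k)-\tfrac{\beta_{k-1}}2t_k^2.$$

Subtracting (4.2) proves (4.1). □

**Theorem 1.** *Let $L$ satisfy (1.2) with a modulus $\omega$. For every $k\ge1$:*

(a) *the mixed version satisfies $\Gamma(x^k,y^k)\le20\Omega_k$;*

(b) *if $\omega(s,t)=s\varphi(t)$, the pure version satisfies $\Gamma(x^k,y^k)\le20\Omega_k$ and $\Gamma(\tilde x^k,y^k)\le50\Omega_k$.*

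**Proof.** Fix $k$ and put $B=k\Omega_k$. Apply (1.3) with $s'=t'=k^{-1/2}$. For $s,t\in[0,2]$ it gives

$$\omega(s,t)\le4B\qquad\text{and}\qquad\omega(s,t)\le\Omega_k+\tfrac B2(s^2+t^2).$$

The second estimate uses $\max(1,a)\max(1,b)\le1+(a^2+b^2)/2$. By Lemma 2, every increment $E_i-E_{i-1}$ is at most $4B$, and it is at most $\Omega_k$ if $\beta_{i-1}\ge B$.

We claim that $E_i\le10B$ for all $i\le k$. This is clear if none of these numbers exceeds $B$. Otherwise let $j$ be the first index with $E_j>B$. Then $E_j\le5B$ and $E_{j+1}\le9B$. For $i\ge j+2$ we have $\beta_{i-1}\ge E_j>B$, so the remaining increments add at most $k\Omega_k=B$. This proves the claim.

By (3.2), $\beta_k\le10B$ as well. Hence (2.3) gives

$$\Gamma(x^k,y^k)\le(E_k+\beta_k)/k\le20\Omega_k.$$

It remains to treat $\tilde x^k$. We use convexity of $P_0$, the bound just proved at iteration $k-1$, and (2.4) with $\rho_{k-1}\le10B$:

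$$\begin{aligned}k\left(P_0(\tilde x^k)-L^*\right)&\le(k-1)\left(P_0(x^{k-1})-L^*\right)+P_0(\xi^{k-1})-L^*\\&\le20B+5B+4B.\end{aligned}$$

Together with $L^*-D_0(y^k)\le20\Omega_k$, this completes (b). □

Part (a) applies to every continuous convex-concave function. Let $\omega_L(s,t)$ be the maximum of the left side of (1.2) over $\|x-x'\|\le s$ and $\|y-y'\|\le t$. Subdividing segments shows that $\omega_L$ is subadditive in each argument. Therefore

$$\omega(s,t)=\sup_{s',t'>0}\omega_L(s',t')\min(1,s/s')\min(1,t/t')$$

is a modulus with $\omega_L\le\omega\le4\omega_L$. Uniform continuity gives $\Omega_k\to0$, so all accumulation points of the mixed version are saddle points. In contrast to [14], we assume compactness and do not prove convergence to a single point when there are several saddle points.

If the dimension of $y$ is small, announced decisions can converge faster even for nonsmooth functions. Suppose that $L$ is $G$-Lipschitz in $x$, with $G>0$, and let $\lambda$ be the uniform distribution on $Y$. We modify the pure version in two places:

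* $\beta_k=\beta:=GR_X\sqrt m$ for all $k\ge1$;
* $\eta^k$ is the mean of the distribution proportional to $\exp(kL(\tilde x^k,\eta)/\gamma)\,d\lambda(\eta)$, where $\gamma=\beta/m$.

**Theorem 2.** *Let $L$ be $G$-Lipschitz in $x$, and let $|L(x,y)-L(x,y')|\le C$ for all $x\in X$ and $y,y'\in Y$. Then the modified method satisfies*

$$\max\left\{\Gamma(x^k,y^k),\Gamma(\tilde x^k,y^k)\right\}\le\frac{GR_X\sqrt m\,(5+\ln k)+C}{k},\qquad k\ge1.$$

**Proof.** In normalized variables $G^2/\gamma=\beta$. Define

$$Q_k(x)=\gamma\ln\int\exp(kL(x,\eta)/\gamma)\,d\lambda(\eta),$$

and let $\mathbf E$ denote expectation under the distribution defining $\eta^k$. The function $\Delta=kL(x^k,\cdot)-kL(\tilde x^k,\cdot)$ satisfies $|\Delta|\le Gs_k$. Hoeffding's lemma, $\ln\mathbf Ee^Z\le\mathbf EZ+a^2/2$ for $|Z|\le a$, gives

$$Q_k(x^k)-Q_k(\tilde x^k)=\gamma\ln\mathbf Ee^{\Delta/\gamma}\le\mathbf E\Delta+\tfrac\beta2s_k^2.$$

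Jensen's inequality gives

$$Q_{k-1}(x^{k-1})-Q_k(\tilde x^k)\ge\mathbf E\left[(k-1)L(x^{k-1},\cdot)-kL(\tilde x^k,\cdot)\right].$$

Subtracting, and using convexity in $x$ and concavity in $y$, we obtain

$$Q_k(x^k)\le Q_{k-1}(x^{k-1})+L(\xi^k,\eta^k)+\tfrac\beta2s_k^2.$$

Inequality (4.2) holds for any choice of $\eta^k\in Y$. We subtract it and sum over the iterations. All quadratic terms except the first cancel, so

$$Q_k(x^k)-kD_{\rho_k}(y^k)\le\tfrac\beta2s_1^2\le2\beta.$$

Let $\eta^*$ maximize $L(x^k,\cdot)$. The set $(1-1/k)\eta^*+Y/k$ has $\lambda$-measure at least $k^{-m}$, and $L(x^k,\cdot)\ge P_0(x^k)-C/k$ on it. Thus

$$Q_k(x^k)\ge kP_0(x^k)-C-\beta\ln k.$$

Also $kD_{\rho_k}(y^k)\le kD_0(y^k)+\beta/2$. Hence $k\Gamma(x^k,y^k)\le\beta(5/2+\ln k)+C$. Replacing $x^k$ by $\tilde x^k$ adds at most $2G\le2\beta$ to this bound. □

## 5. Optimality

In this section $X$ and $Y$ are the Euclidean balls of radii $R_X$ and $R_Y$ centered at the origin.

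**Theorem 3.** *Let $\omega$ be a modulus and let $N,q\ge1$ be integers.*

(a) *Suppose that $\min(n,m)\ge32(N+1)$. For every deterministic simple method there is a continuous convex-concave $L$ satisfying (1.2) for which the output after $N$ rounds has gap at least $\Omega_N/48$.*

(b) *Suppose that $\min(n,m)\ge c\,q^2N^7\ln(2qN)$, where $c$ is an absolute constant. For every randomized method of width $q$ there is such an $L$ for which the same bound holds with probability at least $9/10$.*

Both parts use one construction. Let $I$ be a finite set, and let $a_v(x)=\langle u_v,x\rangle-b_v$, $v\in I$, be affine functions on $R^n$ with $\|u_v\|=1$. For a chain $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_J=I$, define

$$f_0(x)=\max_{v\in I}a_v(x),\qquad f_j(x)=\max\Big\{f_0(x),\ 1+\max_{v\in S_j}a_v(x)\Big\}.$$

Then $f_0\le f_1\le\dots\le f_J=f_0+1$, so the numbers $p_j(x)=f_j(x)-f_{j-1}(x)$ form a probability vector. Put

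$$H(x,y)=\sum_{j=1}^Jp_j(y)\,\frac{f_{j-1}(x)+f_j(x)}2-f_0(y)-\frac12. \tag{5.1}$$

Equivalently,

$$H(x,y)=f_0(x)-f_0(y)+\frac12\sum_{i,j}\operatorname{sign}(j-i)\,p_i(x)p_j(y).$$

Thus each decision selects a random number, and the larger number wins. The underlying finite game is a known hard example for best-response methods [18]. Formula (5.1) embeds it in a finite convex-concave function with controlled mixed differences. The offsets $b_v$ used in part (b) follow the device of Nemirovski [7].

**Lemma 3.** *Assume that $\sum_{v\in S}\langle u_v,h\rangle^2\le2\|h\|^2$ for all $h$ and all $S\subseteq I$ with $|S|\le J$. Then:*

(i) *$H(x,y)=-H(y,x)$, and $H$ is convex-concave and 1-Lipschitz in each variable;*

(ii) *$H$ satisfies (1.2) with the modulus $6\min(1,s)\min(1,t)$;*

(iii) *if $f_i(z)\le\theta$ for some $i\ge1$, then $H(z,y)\le\theta-\frac12-\max_{v\in S_i}a_v(y)$ for all $y$.*

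**Proof.** (i) By (5.1),

$$H(x,y)+H(y,x)=\sum_j\left[f_j(x)f_j(y)-f_{j-1}(x)f_{j-1}(y)\right]-f_0(x)-f_0(y)-1.$$

The sum telescopes, and the result is zero because $f_J=f_0+1$. For fixed $y$, (5.1) is a convex combination of convex 1-Lipschitz functions, plus a constant. Antisymmetry gives the assertions about $y$.

(ii) Consider the mixed difference between the points $x,x+h$ and $y,y+h'$, with $s=\|h\|$ and $t=\|h'\|$. By (i), its absolute value is at most $2\min(s,t)$. It is also at most 2, because $|H(x,y)-f_0(x)+f_0(y)|\le1/2$. It remains to bound it by $6st$.

Put

$$c_j=\frac d{d\sigma}f_j(x+\sigma h),\qquad d_j=\frac d{d\sigma'}f_j(y+\sigma'h').$$

The functions are piecewise affine, so these derivatives exist except at finitely many values. The mixed difference equals

$$\frac12\int_0^1\!\!\int_0^1\Big[\sum_jc_j(d_j-d_{j-1})+\sum_jc_{j-1}(d_j-d_{j-1})\Big]\,d\sigma\,d\sigma'. \tag{5.2}$$

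Fix $\sigma,\sigma'$ at which all derivatives exist, and write $w=x+\sigma h$. Divide $\{0,\dots,J\}$ into *runs*, the maximal intervals on which $f_j(w)$ is constant.

On the first run, all $f_j$ are supported at $w$ by one function $a_v$ attaining $f_0(w)$. On a run beginning at $i\ge1$, they are supported by one function $1+a_v$ with $v\in S_i\setminus S_{i-1}$. Hence $c_j$ has a constant value $c_{(r)}=\langle u_v,h\rangle$ on the $r$th run, and the runs after the first have distinct labels $v$. The assumption gives

$$\sum_rc_{(r)}^2\le3s^2.$$

In the same way, the runs at $y+\sigma'h'$ satisfy $\sum_rd_{(r)}^2\le3t^2$.

Group either sum in (5.2) by the runs at $w$. It takes the form

$$\sum_rc_{(r)}(d_{l_r}-d_{i_r}),\qquad i_1\le l_1\le i_2\le l_2\le\cdots.$$

A difference $d_{l_r}-d_{i_r}$ can be nonzero only if its endpoints lie in different runs at $y+\sigma'h'$. Among these differences, each such run contains at most one left endpoint and at most one right endpoint. Therefore

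$$\sum_r(d_{l_r}-d_{i_r})^2\le4\sum_rd_{(r)}^2\le12t^2.$$

By the Cauchy–Schwarz inequality, each sum in (5.2) has absolute value at most $6st$. This proves (ii).

(iii) We have $f_j(z)\le\theta$ for $j\le i$, and $f_j(z)\le\theta+1$ for all $j$. Since $\sum_{j>i}p_j(y)=f_0(y)+1-f_i(y)$, (5.1) gives $H(z,y)\le\theta+\frac12-f_i(y)$. Now use the definition of $f_i$. □

**Proof of Theorem 3.** We may assume $n=m$, by letting $L$ ignore any surplus coordinates. Put $R=\sqrt{2N+2}$ and

$$L(x,y)=\frac{\Omega_{2N+2}}6\,H\left(\frac{Rx}{R_X},\frac{Ry}{R_Y}\right). \tag{5.3}$$

By Lemma 3(ii) and (1.3), the mixed differences of $L$ are bounded by

$$\Omega_{2N+2}\min(1,Rs/R_X)\min(1,Rt/R_Y)\le\omega(s,t).$$

Moreover, $\Omega_{2N+2}\ge\Omega_N/4$. It therefore suffices to force a gap of $1/2$ for $H$ on two balls of radius $R$. By antisymmetry, this follows if the output $(x,y)$ admits a point $z$ with

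$$\|z\|\le R,\qquad H(z,x)\le-\tfrac14,\qquad H(z,y)\le-\tfrac14. \tag{5.4}$$

(a) Take $I=\{1,\dots,n\}$ and $a_v(x)=x_v$, so that the assumption of Lemma 3 holds. Including its output, the method produces $T=2N+2$ points $w^1,\dots,w^T$. When $w^i$ is produced, choose an index $v_i$ of its largest coordinate and set $S_i=S_{i-1}\cup\{v_i\}$. At the end, set $J=T+1$ and $S_J=I$.

We have $f_i(w^i)=f_0(w^i)+1$, and so $p_j(w^i)=0$ for $j>i$. The sections $H(\cdot,w^i)$ and $H(w^i,\cdot)$ thus depend only on $S_1,\dots,S_i$. They can be returned at once and are consistent with the final function.

The point $z=-\sum_{v\in S_T}e_v$ satisfies $\|z\|\le R$ and $f_T(z)\le0$. For either output point $w$,

$$\max_{v\in S_T}a_v(w)=\max_{v\in I}w_v\ge-R/\sqrt n\ge-\tfrac14.$$

Lemma 3(iii) gives (5.4).

(b) Put

$$T=N+1,\qquad\delta=\frac1{8T},\qquad K=2048\,qT^3,\qquad A=10TK.$$

Let $I$ be the set of words of lengths $1,\dots,T$ over an alphabet of $A$ letters. Set $b_v=\delta|v|$, where $|v|$ is the length of $v$.

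Choose unit vectors with $|\langle u_v,u_w\rangle|\le1/K$ for $v\ne w$. For independent normalized sign vectors, a given pair violates this condition with probability at most $2\exp(-n/(2K^2))$. Suitable vectors therefore exist when $n>4K^2\ln|I|$. Since $|I|\le A^{T+1}$, our assumption on the dimension ensures this for an absolute $c$.

The Gram matrix of at most $K$ of these vectors has norm at most 2. Hence

$$\sum_{v\in S}\langle u_v,h\rangle^2\le2\|h\|^2\qquad\text{whenever }|S|\le K. \tag{5.5}$$

Draw a uniformly random word of length $T$, and denote its prefixes by $v_0,v_1,\dots,v_T$, where $v_0$ is empty. For $0\le i\le T$ define

$$S_i=\{v_1,\dots,v_i\},\qquad S_{2T-i}=\{v_1,\dots,v_i\}\cup\{w\in I:\ w\text{ properly extends }v_i\}.$$

The two definitions agree at $i=T$ and give an increasing chain from $\emptyset$ to $I$. Its length is $J=2T\le K$, so Lemma 3 applies.

Suppose that, for some $1\le k\le T$, a point $y$ satisfies

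$$|\langle u_w,y\rangle|\le\delta/2\quad\text{for }w=v_k\text{ and all its extensions}. \tag{5.6}$$

Then every proper extension $w$ of $v_k$ has

$$a_w(y)\le\delta/2-\delta(k+1)\le a_{v_k}(y).$$

Thus $f_{2T-k}(y)=f_k(y)$, and $p_j(y)=0$ for $k<j\le2T-k$. The remaining terms in (5.1) involve only the sets $S_j$ with $j\le k$ or $j\ge2T-k$. These are determined by $v_k$. Consequently, under (5.6), both sections at $y$ are determined by $v_k$, on the whole space.

Fix the random seed of the method. Let $Z_k$ be the sum of the two subspaces chosen in round $k\le N$, and let $Z_T$ be the span of the two output points. Each has dimension at most $2q$. Call a word $w$ *exposed* in round $k$ if

$$R\,\|\Pi_{Z_k}u_w\|>\delta/2,$$

where $\Pi$ denotes orthogonal projection. Since $R^2=2T$, this means $\|\Pi_{Z_k}u_w\|^2>1/(512T^3)$.

Fewer than $K$ words are exposed. Indeed, for $K$ exposed words the squared projections would sum to more than $4q$. But (5.5), summed over an orthonormal basis of $Z_k$, bounds that sum by $4q$.

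Call round $k$ *good* if neither $v_k$ nor any of its extensions is exposed. In a good round, (5.6) holds for every point of $Z_k$ of norm at most $R$, so the whole answer is determined by $v_k$. By induction, the event that rounds $1,\dots,k-1$ are good is determined by $v_{k-1}$, and on this event so is $Z_k$.

The $k$th letter is uniform and independent of $v_{k-1}$. Each exposed word rules out at most one value of this letter. Hence round $k$ is the first round that is not good with probability at most $K/A$. All $T$ rounds are good with probability at least $9/10$.

Assume that they are, and put $z=-\sum_{i=1}^Tu_{v_i}$. The Gram bound gives $\|z\|^2\le2T=R^2$. We have $a_w(z)\le T/K$ for all $w$, and $a_{v_i}(z)\le-1+T/K$ for all $i$. Thus $f_T(z)\le T/K$. Both output points satisfy (5.6) with $k=T$, so $a_{v_T}$ is at least $-\delta(T+\frac12)\ge-5/32$ at each of them. By Lemma 3(iii),

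$$\max\{H(z,x),H(z,y)\}\le\frac TK-\frac12+\frac5{32}<-\frac14.$$

For every seed, (5.4) therefore holds with probability at least $9/10$ over the random word. Averaging over seeds shows that, for some fixed word, it holds with probability at least $9/10$ over the seed. □

The mixed version of section 3 is a deterministic simple method that produces $(x^k,y^k)$ in $3k$ rounds. For $N\ge3$, take $k=\lfloor N/3\rfloor\ge N/5$. In either setting of Theorem 3, the best guaranteed gap after $N$ rounds thus lies between

$$\Omega_N/48\qquad\text{and}\qquad100\,\Omega_N.$$

In these dimensions, randomization, parallel sections and restricted saddle-point subproblems improve the guarantee by at most a constant factor.

For functions with Lipschitz constants $G_X$ in $x$ and $G_Y$ in $y$, take $\omega=2\min(G_Xs,G_Yt)$. The function (5.3) then has Lipschitz constants at most $G_X/3$ and $G_Y/3$. The optimal dimension-free order for this class is therefore $\min(G_XR_X,G_YR_Y)/\sqrt N$.

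Next take $\omega=2Gs$ and $n=m=32(N+1)$. Then (5.3) satisfies the assumptions of Theorem 2 with $C\le GR_X$. By Theorem 3(a), no deterministic simple method can satisfy the bound of Theorem 2 with a smaller power of $m$.

We do not know whether Theorem 2 is sharp for announced decisions when $k$ is much larger than $m$. Nor do we know whether the rate $\Omega_k$ is attainable for every modulus when sections are available only at announced decisions.

## 6. Application to decomposable problems

We return to the problem class of [14, section 5]:

$$\min\ f(x)=\sum_jf_j(x_j)\quad\text{subject to}\quad g(x)=\sum_jg_j(x_j)-b\le0,\quad x_j\in X_j. \tag{6.1}$$

Here the sets $X_j$ are compact and convex. The functions $f_j$ and the components of $g_j:X_j\to R^m$ are continuous and convex. Let $f^*$ be the optimal value, and assume that there is a Lagrange multiplier $y^*$ with $\|y^*\|\le R_Y/2$. We take $X=\prod_jX_j$, $y^0=0$ and

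$$L(x,y)=f(x)+\langle y,g(x)\rangle,\qquad Y=\{y\ge0:\ \|y\|\le R_Y\}.$$

Let $\psi$ be a concave nondecreasing modulus of continuity of $g$. Then (1.2) holds with $\omega(s,t)=\psi(s)t$, whatever the objective is.

For $\rho_k>0$, the dual step of the mixed version is a projection:

$$\eta^k=\Pi_Y\left(\frac{R_Y^2}{\rho_k}\left[(1-\tau_k)g(x^{k-1})+\tau_kg(\xi^{k-1})\right]\right).$$

For $\rho_k=0$ it maximizes a linear function over $Y$. The value $P_{\rho_k}(x^k)$ is obtained in the same way. The primal step splits into independent subproblems

$$\min_{\xi_j\in X_j}\left[f_j(\xi_j)+\langle y^k,g_j(\xi_j)\rangle+\frac{\rho_k}{2R_X^2}\|\xi_j-x_j^0\|^2\right].$$

We have $P_0(x)=f(x)+R_Y\|g(x)_+\|$ and $D_0(y)\le f^*$. The multiplier gives $f(x)\ge f^*-\frac12R_Y\|g(x)_+\|$. Theorem 1(a) therefore yields, for every $k\ge1$,

$$\max\left\{|f(x^k)-f^*|,\ \tfrac12R_Y\|g(x^k)_+\|,\ f^*-D_0(y^k)\right\}\le\frac{20R_Y}{\sqrt k}\,\psi\left(\frac{R_X}{\sqrt k}\right).$$

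If $g$ is $M$-Lipschitz, the right side is $20MR_XR_Y/k$. Neither the objective nor the constraints need be differentiable, and the method does not use $M$. The estimate covers every price vector sent to the subsystems after initialization.
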